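# Online Pricing with Polluted Offline Data and Polluted Online Demands: A Sharp Square-Root-Logarithm Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online pricing with linear demand and Gaussian noise, when a malicious polluter alters both the offline data and the observed online demands. There are $g$ offline records at dispersed prices and $T$ online periods. The total pollution is at most $h$ offline and $C$ online. Both bounds are known, and the polluter sees each price before acting. Put $\rho=\min\{1,g^{-1/2}+h/g\}$ and $L=\log(e+\rho^2T/C)$.

If the demand slope is known, the minimax regret has order $\log(1+\rho^2T)+\min\{\rho^2T,\rho C\}$. If the slope is unknown, it has order $\min\{\rho^2T,\sqrt T+C\sqrt L\}$, so the cost of pollution cannot be separated from the horizon. In the second case we also find the leading constant. When $L\to\infty$ and $C\sqrt L/\sqrt T\to\infty$, the minimax regret is $(1+o(1))\,\bar\mu C\sqrt{L/8}$, where $\bar\mu$ is the largest possible optimal price. We give asymptotically optimal strategies for both players.

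## 1 INTRODUCTION

A decision maker who sets prices over time usually has two sources of information: old sales records, and the demands observed while selling. Wang et al. [2023] analyze what happens when the first source is polluted. In their model the demand is linear with a known slope, and they find the best weight to give to the offline records.

Their discussion raises two further scenarios. In one, the observed online demands are polluted, while the regret is computed from the true demands. In the other, a malicious polluter with a limited budget plays against a decision maker who knows that the polluter exists. This paper treats the two together and asks how small the regret of any policy can be.

Suppose there are $g$ offline records at dispersed prices, with total pollution at most $h$. They determine the optimal price up to an error of order $\rho=\min\{1,g^{-1/2}+h/g\}$. During the $T$ online periods, the polluter sees each price and alters the observed demand, by a total amount of at most $C$. The decision maker knows $h$ and $C$.

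With a known slope, the weighted average of Wang et al. [2023] is optimal in order among all policies, after its weight is adjusted for $C$. The pollution costs at most a constant times $\rho C$, whatever the horizon is.

Our main results concern an unknown slope. The polluter can then present a false demand line that crosses the true one at the false optimal price. This lie costs the polluter nothing unless the decision maker experiments with prices. A large lie can be sustained briefly and a small one for a long time, so the decision maker has to experiment on every time scale. With $L=\log(e+\rho^2T/C)$, we prove that the minimax regret is

$$\Theta\Big(\min\big\{\rho^2T,\ \sqrt T+C\sqrt L\big\}\Big).$$

When $L\to\infty$ and $C\sqrt L/\sqrt T\to\infty$, we prove that it equals

$$(1+o(1))\,\bar\mu\,C\sqrt{L/8},$$

where $\bar\mu$ is the largest possible optimal price. In this regime the offline data matter only inside the logarithm. Without offline data, the critical online pollution level for $\mathcal O(\sqrt T)$ regret is $\sqrt{T/\log T}$.

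Section 2 defines the game. Section 3 treats the known slope with standard tools. Section 4 treats the unknown slope, giving first the polluter's strategy, then the order of the regret, and then the leading constant. Section 5 discusses consequences and limitations.

### 1.1 Related Literature

Without pollution or offline data, pricing with an unknown demand line has regret of order $\sqrt T$; see Broder and Rusmevichientong [2012] and Keskin and Zeevi [2014]. Bu et al. [2020] add clean offline data. Biased offline data are studied by Cheung and Lyu [2024] for bandits and by Zhang et al. [2025] for pricing. Our unknown-slope rate at $C=0$ is known up to logarithmic factors from the last paper. The online observations are clean in all these works.

Our online budget is that of linear bandits with strong corruption. In dimension $d$, Bogunovic et al. [2021] prove a lower bound $\Omega(dC)$, and He et al. [2022] match it up to logarithmic factors. Liu et al. [2024] obtain the corruption term $\mathcal O(dC\log T)$, and Di and Gu [2026] treat adversarial rewards. For pricing, these results leave the cost of pollution between $C$ and $C\log T$. We show that neither end is correct, and we find the constant.

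Another line of work counts the corrupted periods. Chen and Wang [2023] study outlier customers. For posted prices with binary feedback, Gupta et al. [2025] rule out regret $\mathcal O(C+\log\log T)$, while Kalupahana et al. [2026] attain $\mathcal O(C+\log T)$; see also Castiglioni and Stradi [2026]. So corruption and time can be decoupled in that model. In ours, even $\mathcal O(C+\sqrt T\,\mathrm{polylog}\,T)$ is impossible.

We borrow several devices. Demand lines that cross at an uninformative price come from Broder and Rusmevichientong [2012]. Imitating another instance until the budget runs out is the attack of Lykouris et al. [2018] and Bogunovic et al. [2021]. Blocks with two nearby prices appear in Besbes and Zeevi [2015]. Estimating from the latest block only is used against corruption by Gupta et al. [2019], and keeping count of exposed lies appears in Rivest et al. [1980]. The new ingredients are the distribution of lies in Section 4.1 and the matching audit policy in Section 4.3.

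## 2 SETUP

Two conventions are used throughout.

1. The letters $K$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, they and the constants in $\Theta(\cdot)$ depend only on $\sigma$, $\omega$ and the three intervals defined below.
2. The regret of each period is nonnegative. To prove an upper bound, we may therefore let a policy run beyond period $T$, with no further pollution.

### 2.1 Basic Setting

The parameter $\theta=(a,b)$ lies in $\mathcal P=[a_{\min},a_{\max}]\times[b_{\min},b_{\max}]$, and prices lie in $[p_{\min},p_{\max}]$. All three intervals have positive endpoints and positive length. The true demand at price $p$ is $a-bp+\epsilon$. All noise terms are independent $\mathcal N(0,\sigma^2)$, with $\sigma>0$.

The optimal price is $\mu=a/(2b)$, and posting $p$ loses $b(p-\mu)^2$ in expected revenue. Put

$$\underline\mu=\frac{a_{\min}}{2b_{\max}},\qquad \bar\mu=\frac{a_{\max}}{2b_{\min}},\qquad \bar x=\min\{\underline\mu-p_{\min},\ p_{\max}-\bar\mu\}.$$

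We assume $\bar x>0$, so every optimal price is interior.

### 2.2 Offline and Online Pollution

The offline prices $\hat p_1,\dots,\hat p_g$ are fixed. Either $g=0$, or their empirical variance is at least a constant $\omega>0$. The decision maker observes

$$\hat D_i=a-b\hat p_i+\hat\epsilon_i+\hat c_i\quad(i\le g),\qquad D_t=a-bp_t+\epsilon_t+c_t\quad(t\le T).$$

A policy chooses $p_t$ from the earlier observations and an independent random seed.

The polluter knows $\theta$ and the policy. It chooses the $\hat c_i$ after seeing the true offline data. It chooses $c_t$ after seeing the past, the price $p_t$ and the true demand of period $t$. It must always satisfy

$$\sum_i|\hat c_i|\le h,\qquad \sum_t|c_t|\le C.$$

Adding $h/g$ to every offline record, which is the mean shift in Wang et al. [2023], is one allowed choice.

The decision maker knows $T,h,C$ and the model constants. The minimax regret is

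$$R^*=\inf_{\text{policy}}\ \sup_{\theta\in\mathcal P,\ \text{polluter}}\ \mathbb E\sum_{t=1}^T b(p_t-\mu)^2 .$$

We write $R^*_b$ for the same quantity when $b$ is fixed and known. Define

$$\rho=\min\Big\{1,\ \frac1{\sqrt g}+\frac hg\Big\},\qquad L=\log\Big(e+\frac{\rho^2T}{C}\Big),$$

with $\rho=1$ if $g=0$, and $C\sqrt L=0$ if $C=0$.

### 2.3 Information in the Offline Data

The next two lemmas show that $\rho$ is the resolution of the offline data.

**Lemma 1.** *There is a function $z_{\rm off}\in[\underline\mu,\bar\mu]$ of the offline data with $\mathbb E(z_{\rm off}-\mu)^2\le K\rho^2$, for every $\theta$ and every polluter. Hence always posting $z_{\rm off}$ has regret at most $K\rho^2T$.*

*Proof.* If $\rho=1$, any constant works. Otherwise, the least squares estimates of $a$ and $b$ are linear in the $\hat D_i$, with coefficients at most $K/g$ in absolute value. The noise contributes variance at most $K/g$, and the pollution moves each estimate by at most $Kh/g$. Project the estimate onto $\mathcal P$ and apply the Lipschitz map $(a,b)\mapsto a/(2b)$. □

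Let $W=\max\{1,p_{\max}-p_{\min}\}$. Consider a family $\theta_u$ whose mean demand at price $p$ is that of $\theta_0$ minus $uf(p)$, where $|f|\le W$. Write $\mathbb E_0$ for expectation under $\theta_0$ without pollution. For $0<\eta\le1$, put

$$u_0=c_0\eta\rho,\qquad\text{where } 0<c_0\le\frac{\min\{1,\sigma\}}{2W}.$$

In each application, $c_0$ is also small enough that $\theta_u\in\mathcal P$ for $|u|\le c_0$.

**Lemma 2.** *For $|u|\le u_0$, the offline pollution under $\theta_u$ can be chosen so that the observed offline data have density*

$$\Lambda_u=\exp(u\tau\xi-u^2\tau^2/2)$$

*relative to their unpolluted law under $\theta_0$. Here $\xi$ is standard Gaussian under $\theta_0$, $0\le\tau\le\eta/u_0$, and neither depends on $u$. In particular, $\Lambda=\inf_{|u|\le u_0}\Lambda_u$ satisfies $\mathbb E_0\Lambda\ge e^{-2\eta}$.*

*Proof.* If $g=0$, take $\tau=0$. If $h\ge\sqrt g>0$, then $\rho\le2h/g$. The pollution $\hat c_i=uf(\hat p_i)$ costs at most $u_0Wg\le h$ and makes the two laws equal, so again $\tau=0$.

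If $h<\sqrt g$, use no pollution. The Gaussian likelihood ratio has the stated form with $\tau^2=\sum_if(\hat p_i)^2/\sigma^2$. Since $\rho\le2/\sqrt g$, we get $\tau\le2W/(\sigma\rho)\le\eta/u_0$. Finally, $\Lambda\ge e^{-\eta|\xi|-\eta^2/2}$, and Jensen's inequality gives the last claim. □

## 3 CASES WHEN DECISION MAKER KNOWS THE SLOPE

**Proposition 1.** *For all $T\ge1$ and all $g,h,C$,*

$$R^*_b=\Theta\Big(\log(1+\rho^2T)+\min\{\rho^2T,\rho C\}\Big).$$

*Proof. Upper bound.* If $\rho^2T\le\max\{1,\rho C\}$, Lemma 1 suffices. Otherwise let $k=\rho^{-2}+C/\rho$. In period $i+1$, post the projection onto $[\underline\mu,\bar\mu]$ of

$$\frac1{k+i}\Big[kz_{\rm off}+\sum_{t\le i}\Big(\frac{D_t}{2b}+\frac{p_t}2\Big)\Big].$$

Its mean squared error is at most $K(k^2\rho^2+i+C^2)/(k+i)^2$. The sum over $0\le i<T$ is at most

$$K\big[k\rho^2+\log(1+T/k)+C^2/k\big]\le K\big[\log(1+\rho^2T)+\rho C\big].$$

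*Lower bound.* Apply Lemma 2 with $\eta=1$ to $\theta_u=(a_0+u,b)$, where $a_0$ is the midpoint of $[a_{\min},a_{\max}]$.

First use no online pollution. Give $u$ the density $u_0^{-1}\cos^2(\pi u/(2u_0))$ on $[-u_0,u_0]$, whose Fisher information is $\pi^2/u_0^2$. The data available in period $i+1$ have Fisher information $\tau^2+i/\sigma^2$. By the van Trees inequality [Gill and Levit, 1995], the Bayes mean squared error of any estimate of $u$ is at least the reciprocal of the sum of these two informations. The regret of a period is $(2bp-a)^2/(4b)$, so

$$R_b^*\ge c\sum_{i=0}^{T-1}\frac1{i+\rho^{-2}}\ge c\log(1+\rho^2T).$$

Next take $u=\pm u_0$, and let the polluter add $-u$ in the first $\lfloor C/u_0\rfloor$ periods. Fix the observed offline data, the online noise and the seed. The first $\min\{T,\lfloor C/u_0\rfloor+1\}$ prices are then the same for both signs. Each has regret at least $u_0^2/(4b)$ on average over the sign. Since $\Lambda_{\pm u_0}\ge\Lambda$, we get

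$$R^*_b\ge \frac{e^{-2}}{4b}\min\{u_0^2T,\ u_0C\}. \qquad\square$$

For $C=0$, $h=\mathcal O(g)$ and large $\rho^2T$, this is the order in Proposition 4 of Wang et al. [2023]. That order therefore cannot be improved by leaving the class of weighted averages. Online pollution raises the appropriate total weight of the offline data from $\rho^{-2}$ to $\rho^{-2}+C/\rho$.

## 4 CASES WHEN DECISION MAKER DOES NOT KNOW THE SLOPE

### 4.1 A Strategy for the Polluter

Fix an interior point $\theta_0=(a_0,b_0)$ of $\mathcal P$, with optimal price $\mu_0$. Rotate its demand line around $\mu_0$:

$$\theta_u=(a_0+u\mu_0,\ b_0+u).$$

Lemma 2 applies with $f(p)=p-\mu_0$. Under $\theta_u$, the optimal price is $\mu_0-u\mu_0/(2b_0+2u)$, and the regret of the price $\mu_0+x$ is

$$\Delta_u(x)=(b_0+u)x^2+u\mu_0x+\frac{u^2\mu_0^2}{4(b_0+u)}.$$

Therefore

$$\frac{\Delta_u(x)+\Delta_{-u}(x)}2\ge b_0x^2+\frac{u^2\mu_0^2}{4b_0}.\tag{1}$$

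Write $x_t=p_t-\mu_0$ and $X_t=\sum_{s\le t}|x_s|$. Under $\theta_u$, the polluter treats the offline data as in Lemma 2, and sets

$$c_t=ux_t\,\mathbf 1\{|u|X_t\le C\}.$$

This respects the budget. While $|u|X_t\le C$, the observed demand is exactly $a_0-b_0p_t+\epsilon_t$. We give $u$ a uniformly random sign and draw $|u|$ from a distribution $\nu$.

**Lemma 3.** *Let $C>0$, and let $\nu$ be a probability measure on $[0,u_0]$. Put $F(v)=\nu([0,v])$ and $G(v)=\int_{[0,v]}u^2\,\mathrm d\nu(u)$. For every $v_*>0$,*

$$R^*\ge e^{-2\eta}\min\Big\{\mu_0C\int_{v_*}^\infty\frac{\sqrt{F(v)G(v)}}{v^2}\,\mathrm dv,\ \ \frac{\mu_0^2\,T\,G(v_*)}{4b_0}\Big\}.$$

*Proof.* Fix a policy. The observed offline data, the online noise and the seed determine a reference run, in which the online demands come from $\theta_0$ without pollution. Let $x_t$ and $X_t$ refer to this run.

Give the same three inputs to the polluted run under $\theta_u$. By induction on $t$, it posts the reference price in every period with $|u|X_{t-1}\le C$. The law of the inputs under $\theta_u$ has density $\Lambda_u\ge\Lambda$. So the regret under $\theta_u$ is at least

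$$\mathbb E_0\Big[\Lambda\sum_t\mathbf 1\{|u|X_{t-1}\le C\}\,\Delta_u(x_t)\Big].$$

Put $v_t=C/X_{t-1}$, with $C/0=\infty$. Averaging over $u$ and using (1), the worst-case regret is at least $\mathbb E_0[\Lambda V]$, where

$$V=\sum_{t=1}^T\Big[b_0x_t^2F(v_t)+\frac{\mu_0^2}{4b_0}G(v_t)\Big].$$

We bound $V$ on every path. If $X_T<C/v_*$, then every $v_t$ exceeds $v_*$, and $V\ge\mu_0^2TG(v_*)/(4b_0)$.

Suppose $X_T\ge C/v_*$. The function $H(s)=\sqrt{F(C/s)G(C/s)}$ is nonincreasing. The inequality of arithmetic and geometric means gives

$$V\ge\mu_0\sum_t|x_t|H(X_{t-1})\ge\mu_0\int_0^{C/v_*}H(s)\,\mathrm ds=\mu_0C\int_{v_*}^\infty\frac{\sqrt{F(v)G(v)}}{v^2}\,\mathrm dv.$$

Since $\mathbb E_0\Lambda\ge e^{-2\eta}$, the claim follows. □

Take $\nu$ to be the point mass at $u_0$, with $v_*=u_0$ and $\eta=1$. This gives

$$R^*\ge c\min\{C,\rho^2T\}.\tag{2}$$

Spreading $\nu$ over many scales gives more.

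**Proposition 2.** *For every $\delta>0$ there is an $L_\delta$, depending only on $\delta$ and the model constants, such that*

$$R^*\ge(1-\delta)\,\bar\mu\,C\sqrt{L/8}\qquad\text{whenever } C>0 \text{ and } L\ge L_\delta.$$

*Proof.* Let $\ell=L/2-\log L$, which exceeds $2$ for large $L$, and let $u_1=u_0e^{-\ell}$. Choose $\nu$ with distribution function

$$F(v)=\sqrt{\frac{\log(v/u_1)}{\ell}},\qquad u_1\le v\le u_0.$$

Its density is $1/(2\ell vF(v))$. Since $F$ is increasing, for $u_1<v\le u_0$ we have

$$G(v)=\int_{u_1}^v\frac{u\,\mathrm du}{2\ell F(u)}\ge\frac{v^2-u_1^2}{4\ell F(v)},\qquad\text{so}\qquad\sqrt{F(v)G(v)}\ge\frac{v-u_1}{2\sqrt\ell}.$$

Take $v_*=eu_1$. The first term in Lemma 3 is at least

$$\frac{\mu_0C}{2\sqrt\ell}\int_{eu_1}^{u_0}\frac{v-u_1}{v^2}\,\mathrm dv\ge\mu_0C\,\frac{\ell-2}{2\sqrt\ell}=(1-o(1))\,\mu_0C\sqrt{L/8}$$

as $L\to\infty$.

For the second term, $G(v_*)\ge u_1^2/\ell$. For large $L$ we have $\rho^2T\ge Ce^L/2$, and hence

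$$TG(v_*)\ge\frac{c_0^2\eta^2\rho^2T\,e^{-L}L^2}{\ell}\ge c_0^2\eta^2\,CL.$$

For fixed $\theta_0$ and $\eta$, the second term therefore exceeds $\mu_0C\sqrt{L/8}$ once $L$ is large. It remains to choose $\eta$ small and $\theta_0$ close to $(a_{\max},b_{\min})$, so that $e^{-2\eta}\mu_0>(1-\delta)\bar\mu$. □

This strategy does not depend on the policy. It uses only the posted prices.

### 4.2 The Order of the Regret

Our policies are built from blocks. A *block* has a nominal length $m\ge1$, a center $z$ and a radius $x\in(0,\bar x]$. It also uses closed intervals $I\subseteq[\underline\mu,\bar\mu]$ and $J\subseteq[b_{\min},b_{\max}]$, with $z\in I$. These are the full intervals unless we say otherwise.

Let $m'$ be the even integer in $[m,m+2)$. The block posts $z+x$ for $m'/2$ periods and then $z-x$ for $m'/2$ periods. Its regret is

$$bm'\big[(z-\mu)^2+x^2\big].\tag{3}$$

Let $\bar D_+$ and $\bar D_-$ be the two average observed demands. With $\Pi$ denoting projection, the block returns

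$$\hat b=\Pi_J\Big(\frac{\bar D_--\bar D_+}{2x}\Big),\qquad\hat\mu=\Pi_I\Big(\frac z2+\frac{\bar D_++\bar D_-}{4\hat b}\Big).$$

Let $Z$ be the sum of the absolute values of the two half-block noise totals, so that $\mathbb EZ^2\le2\sigma^2m'$. Let $U$ be $Z$ plus the pollution spent in the block.

**Lemma 4.** *If $\mu\in I$ and $b\in J$, then*

$$|\hat b-b|\le\frac U{mx},\qquad|\hat\mu-\mu|\le\frac{\bar\mu+|I|+x}{2\min J}\cdot\frac U{mx}.$$

*Proof.* The absolute errors of $\bar D_+$ and $\bar D_-$ add up to at most $2U/m$. This gives the first bound. It also shows that $\hat q=(\bar D_++\bar D_-)/2$ is within $U/m$ of $q=a-bz$. We have $\mu=z/2+q/(2b)$ and $|q/b|=|2\mu-z|\le\bar\mu+|I|$. The second bound follows from

$$\frac{\hat q}{2\hat b}-\frac q{2b}=\frac{(\hat q-q)+(q/b)(b-\hat b)}{2\hat b}. \qquad\square$$

The *doubling policy* has parameters $w>0$ and $m\ge K_0(1+w)$, and a first center $z_0$. Block $j\ge0$ has nominal length $m_j=2^jm$, center $z_j$, and radius $x_j$ given by

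$$m_jx_j^2=w+\sqrt{m_j}.$$

Its estimate $\hat\mu$ becomes $z_{j+1}$. The constant $K_0\ge1$ is chosen so that all radii are at most $\bar x$.

**Lemma 5.** *Over $T$ periods, the doubling policy has regret at most*

$$K\Big[m\,\mathbb E(z_0-\mu)^2+w\log(e+T/m)+\frac{C^2}w+\sqrt{T+m}\Big].$$

*Proof.* At most $K\log(e+T/m)$ blocks cover the horizon, and they satisfy $\sum_j\sqrt{m_j}\le K\sqrt{T+m}$. This bounds the radius terms in (3). Let $C_j$ be the pollution spent in block $j$. By Lemma 4,

$$m_{j+1}(z_{j+1}-\mu)^2\le\frac{KU_j^2}{w+\sqrt{m_j}}\le K\Big(\frac{C_j^2}w+\frac{Z_j^2}{\sqrt{m_j}}\Big).$$

Now sum over $j$, using $\sum_jC_j^2\le C^2$ and $\mathbb EZ_j^2\le Km_j$. □

**Proposition 3.** *For all $T\ge1$ and all $g,h,C$,*

$$R^*=\Theta\Big(\min\big\{\rho^2T,\ \sqrt T+C\sqrt L\big\}\Big).$$

*Proof. Upper bound.* Lemma 1 gives $R^*\le K\rho^2T$. For the other term we may assume $C\ge1$, because the bound at $C=1$ is already $\mathcal O(\sqrt T)$. If $\rho^2T\le C$, Lemma 1 again suffices. Otherwise apply Lemma 5 with $z_0=z_{\rm off}$, $w=C/\sqrt L$ and $m=2K_0C/\rho^2\le2K_0T$.

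*Lower bound.* Use Proposition 2 for $L\ge L_{1/2}$ and (2) for smaller $L$. Together they give $R^*\ge c\min\{\rho^2T,C\sqrt L\}$.

It remains to show $R^*\ge c\min\{\rho^2T,\sqrt T\}$, which follows from the usual two-point argument. Consider a policy with worst-case regret $R\le\sqrt T$. Take $\eta=1$ and $u=\min\{u_0,T^{-1/4}\}$. Let $P_0$ and $P_u$ be the laws of the history under $\theta_0$ and $\theta_u$, with offline pollution as in Lemma 2 and no online pollution. The chain rule gives

$$\mathrm{KL}(P_0\|P_u)\le\frac12+\frac{u^2}{2\sigma^2}\,\mathbb E_0\sum_tx_t^2\le\frac12+\frac{u^2R}{2\sigma^2b_0}\le K.$$

The two optimal prices differ by at least $cu$, so $\Delta_0(x)+\Delta_u(x)\ge cu^2$ for every $x$. Also $\int\min\{\mathrm dP_0,\mathrm dP_u\}\ge\frac12e^{-\mathrm{KL}(P_0\|P_u)}$ [Tsybakov, 2009, Lemma 2.6]. Hence $R\ge cu^2T$. □

### 4.3 The Leading Constant

To match Proposition 2, we change the doubling policy in three ways. The blocks grow slowly. A sudden change in the estimate is checked by a stronger experiment before it is believed. When such a check exposes a long lie, the policy deducts its cost from the polluter's budget and experiments less afterwards.

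Fix $0<\gamma\le\min\{1/2,\bar x\}$. In this subsection, constants and $o(1)$ terms may depend on $\gamma$. For a large integer $n$ and a number $B\ge1$, put

$$r=1-\gamma,\qquad\kappa=\frac{\gamma}{r^4(1+r)},\qquad M_j=\frac{r^{-2j}}{\gamma^2\rho^2},\qquad\phi_j=\sqrt{2\kappa\,[(1+\gamma)n-j]}.$$

In the *audit policy*, block $j$ has nominal length $BM_j$, center $z_j$ and radius $x_j=\sqrt{w_j/M_j}$. We call $w_j$ its effort and write $\hat\mu_j$ for its estimate. Each block is either *regular* or an *audit*. The policy keeps an account $A$, initially $1+2\gamma$, and follows four rules.

1. Block $0$ is an audit. Every audit has effort $1$. An audit $j$ is followed by a regular block with center $\hat\mu_j$.
2. A regular block $j$ has effort $w_j=\kappa A/\phi_j$. If $j<n$ and $\sqrt{M_j}\,|\hat\mu_j-z_j|\le1$, then block $j+1$ is regular with center $\hat\mu_j$. Otherwise block $j+1$ is an audit with the old center $z_j$.
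3. After such an audit, compute $\hat Y=\sqrt{M_j}\,|z_j-\hat\mu_{j+1}|$. If $\hat Y\ge n^{1/8}$, make the *charge* $d=r\sqrt{w_j}\,\hat Y/\gamma$ and replace $A$ by $\max\{\gamma,A-d\}$.
4. Stop after the first audit of index at least $n$. Its index is $n$ or $n+1$.

Every regular effort lies between $cn^{-1/2}$ and $Kn^{-1/2}$. So for large $n$, all efforts are at most $1$ and all radii are at most $\gamma$. Define

$$y_j=\sqrt{M_j}\,|z_j-\mu|,\qquad s_j=\sqrt{M_jw_j}\,|\hat\mu_j-\mu|,$$

$$S=\sum_{j\ge0}s_j,\qquad Q=\sum_{j\ge1}y_j^2+\sum_{j\ge0}w_j.$$

Here $S$ measures the disturbance and $Q$ measures the regret. The next lemma is deterministic.

**Lemma 6.** *As $n\to\infty$, the following hold uniformly over all sequences of estimates.*

*(a) $Q\le K\sqrt n\,(1+S^2)$.*

*(b) If $S\le1$, then $Q\le(1+o(1))(1+2\gamma)\phi_0$.*

*Proof.* (a) If block $j$ is regular, then $z_j=\hat\mu_{j-1}$, so

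$$s_{j-1}=r\sqrt{w_{j-1}}\;y_j.\tag{4}$$

If block $j\ge1$ is an audit, then block $j-1$ is regular and $y_j=y_{j-1}/r$. All efforts are at least $cn^{-1/2}$. Hence

$$\sum_{j\ge1}y_j+\sum_{j\ge0}\frac{s_j}{\sqrt{w_j}}\le Kn^{1/4}S.\tag{5}$$

A regular block $j<n$ triggers an audit only if $y_j+s_j/\sqrt{w_j}>1$. So there are at most $2+Kn^{1/4}S$ audits. The regular efforts add up to at most $K\sqrt n$, and (5) gives $\sum_{j\ge1}y_j^2\le K\sqrt n\,S^2$. This proves (a).

(b) The audits have total effort $\mathcal O(n^{1/4})$. Call a maximal interval $i,\dots,j$ of regular blocks a *run*, and put $Y=y_j$. Each run is preceded and followed by an audit.

*Step 1: the loss of a run.* For $i\le l<j$, rule 2 gives $|y_l-ry_{l+1}|\le1$. By induction,

$$|y_{j-k}-r^kY|\le1/\gamma\qquad(0\le k\le j-i).\tag{6}$$

Thus $y_{j-k}^2\le r^{2k}Y^2+(y_{j-k}+r^kY)/\gamma$. Sum over $k$ and add $y_{j+1}^2=Y^2/r^2$ to get

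$$\sum_{l=i}^{j+1}y_l^2\le\frac{Y^2}{r^2(1-r^2)}+K\sum_{l=i}^jy_l.\tag{7}$$

By (5), the last terms add up to $\mathcal O(n^{1/4})$ over all runs.

We also have $|\hat Y-Y|\le rs_{j+1}\le1$. A run without a charge therefore has $Y\le n^{1/8}+1$. By (5), the sum of $Y^2$ over these runs is $\mathcal O(n^{3/8})$.

*Step 2: the charges are covered by $S$.* Choose integers $k_n\to\infty$ with $r^{k_n}n^{1/8}\to\infty$, so that $k_n=\mathcal O(\log n)$. Consider a run with a charge $d$. Then $Y\ge n^{1/8}-1$ and $\hat Y=(1+o(1))Y$.

Block $i-1$ is an audit, so (4) gives $y_i\le1/r$. By (6), $r^{j-i}Y\le1/r+1/\gamma$. For large $n$, this forces $j-i>k_n$.

For $0\le k\le k_n$, (6) now gives $y_{j-k}=(1+o(1))r^kY$. Block $j-k-1$ belongs to the run, and the account is constant during the run. Since $(1+\gamma)n-j\ge\gamma n$, it follows that $w_{j-k-1}=(1+o(1))w_j$. Both estimates are uniform in $k$. By (4),

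$$\sum_{l=i}^{j-1}s_l\ge\sum_{k=0}^{k_n}r\sqrt{w_{j-k-1}}\;y_{j-k}=(1+o(1))\frac{r\sqrt{w_j}\,Y}{\gamma}=(1+o(1))\,d.$$

The runs are disjoint and $S\le1$. So for large $n$, the charges add up to at most $1+\gamma$. Each charge is therefore subtracted in full, and is at most the current account $A$.

*Step 3: a potential.* For a run with charge $d$, the definitions of $d$, $\kappa$ and $w_j$ give

$$\frac{Y^2}{r^2(1-r^2)}=(1+o(1))\frac{\kappa d^2}{w_j}=(1+o(1))\frac{d^2\phi_j}{A}\le(1+o(1))\,d\,\phi_{j+2}.\tag{8}$$

Let $A_l$ be the account after block $l-1$, with $A_0=1+2\gamma$. The potential $A_l\phi_l$ is nonnegative and nonincreasing. Across a regular block $l$, it falls by

$$A_l(\phi_l-\phi_{l+1})=\frac{2\kappa A_l}{\phi_l+\phi_{l+1}}\ge w_l.$$

Across an audit $j+1$ with charge $d$, it falls by at least $d\,\phi_{j+2}$. So the regular efforts and the terms (8) add up to at most $(1+o(1))A_0\phi_0$. All other contributions to $Q$ are $\mathcal O(n^{3/8})=o(\phi_0)$. □

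**Proposition 4.** *Fix the model constants. Along any sequence of problems with $L\to\infty$ and $C\sqrt L/\sqrt T\to\infty$,*

$$R^*=(1+o(1))\,\bar\mu\,C\sqrt{L/8}.$$

*Proof.* The lower bound is Proposition 2. For the upper bound, put $T_1=T/L^2$. Eventually $Ce^L/2\le T\le C^2L$, so $C\ge e^L/(2L)$. It follows that

$$C\to\infty,\qquad T\le C^3,\qquad T_1/C\to\infty,\qquad T_1/C^2\to0.$$

Fix $\gamma$. The policy has three stages.

*Stage 1.* Play one block with center $\bar\mu$, radius $\bar x$ and nominal length $K_1C$. By Lemma 4, we can choose the constant $K_1$ so that $U\le2C$ implies $|\hat\mu-\mu|\le\gamma$ and $|\hat b-b|\le\gamma$. This stage has regret $\mathcal O(C)$.

The event $U>2C$ requires $Z>C$, which has probability at most $4e^{-cC}$. It contributes at most $KTe^{-cC}=o(1)$ to the total regret. All expectations below are restricted to the complementary event.

Let $I$ and $J$ be the intervals of radius $\gamma$ around $\hat\mu$ and $\hat b$, intersected with the full intervals. They contain $\mu$ and $b$. Put

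$$\lambda=\frac{\bar\mu+3\gamma}{2\min J},\qquad B=(1+\gamma)\lambda C.$$

Then $B=\Theta(C)$, and

$$b\lambda\le\tfrac12(\bar\mu+3\gamma)(1+2\gamma/b_{\min}).\tag{9}$$

*Stage 2.* Run the audit policy with these $I$, $J$ and $B$, starting from $z_0=\Pi_I(z_{\rm off})$. Let $n$ be the least integer with $BM_n\ge T_1$. Then

$$n=(1+o(1))\frac{L}{2\log(1/r)}\le(1+o(1))\frac L{2\gamma}.\tag{10}$$

Lemma 4 gives $s_j=M_jx_j|\hat\mu_j-\mu|\le\lambda U_j/B$. Hence

$$S\le\frac{C+Z_*}{(1+\gamma)C},\qquad\text{where } Z_*=\sum_jZ_j.$$

Given Stage 1, the boundaries of blocks $0,\dots,n+1$ are fixed, and their lengths grow geometrically up to $\mathcal O(T_1)$. Minkowski's inequality gives $\mathbb EZ_*^2\le KT_1=o(C^2)$. In particular, $\mathbb ES^2\le K$.

If $S>1$, then $Z_*>\gamma C$, and Lemma 6(a) gives $Q\le K\sqrt L\,Z_*^2/C^2$. This event contributes $o(\sqrt L)$ to $\mathbb EQ$. If $S\le1$, Lemma 6(b) applies. With (10), we obtain

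$$\mathbb EQ\le(1+o(1))(1+2\gamma)\sqrt{\frac{(1+\gamma)L}{r^4(1+r)}}.$$

By (3), the regret of this stage is at most $(1+o(1))\,bB\,(y_0^2+Q)$. Lemma 1 gives $\mathbb Ey_0^2\le K$. Using (9), the expected regret of the stage is at most $(1+o(1))\,\Gamma(\gamma)\,C\sqrt L$, where

$$\Gamma(\gamma)=\frac{\bar\mu+3\gamma}2\Big(1+\frac{2\gamma}{b_{\min}}\Big)(1+\gamma)(1+2\gamma)\sqrt{\frac{1+\gamma}{r^4(1+r)}}.$$

*Stage 3.* Let $j\ge n$ be the last audit. Since $w_j=1$ and $BM_j\ge T_1$,

$$T_1\,\mathbb E(\hat\mu_j-\mu)^2\le\mathbb E[BS^2]\le KC.$$

Run the doubling policy from the center $\hat\mu_j$, with $w=C$ and $m=T_1$. It starts at a stopping time, so its noise is independent of the past and Lemma 5 applies. Its regret is $\mathcal O(C\log L+\sqrt T)=o(C\sqrt L)$.

Adding the three stages gives $\limsup R^*/(C\sqrt L)\le\Gamma(\gamma)$. This holds for every small $\gamma$, and $\Gamma(\gamma)\to\bar\mu/\sqrt8$ as $\gamma\to0$. □

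## 5 Discussion

Proposition 3 gives a critical online pollution level. Suppose $\rho^2\sqrt T\to\infty$, so that the offline data alone do not achieve regret $\mathcal O(\sqrt T)$. Then $R^*=\mathcal O(\sqrt T)$ if and only if

$$C=\mathcal O\left(\sqrt{\frac{T}{\log(\rho^2\sqrt T)}}\right).$$

For example, with no offline data and $C=\sqrt T$, the minimax regret is $\Theta(\sqrt{T\log T})$.

The worth of offline data depends strongly on whether the slope is known. Let $C=T^\alpha$ and $\rho=T^{-\beta}$, with $\beta>0$ and $1/2<\alpha<1-2\beta$. With a known slope, the offline data reduce the minimax regret from order $T^\alpha$ to order $T^{\alpha-\beta}$. With an unknown slope, the same data only multiply it by

$$(1+o(1))\sqrt{\frac{1-\alpha-2\beta}{1-\alpha}}.$$

The lower bound also applies to linear bandits. Observing $D_t$ is equivalent to observing the revenue $p_tD_t$. With $g=0$, our problem is thus a two-dimensional linear bandit with the fixed action set $\{(p,-p^2):p_{\min}\le p\le p_{\max}\}$, sub-Gaussian noise, and total corruption at most $p_{\max}C$. For $C\le T$, its minimax regret is at least $cC\sqrt{\log(e+T/C)}$. Taking $C=T^{3/4}$ shows that no algorithm has regret $\mathcal O(C+\sqrt T\,\mathrm{polylog}\,T)$ under strong corruption, even in dimension two with $C$ known.

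Our results have three limits. The policies are tuned with the known budgets. The polluter of Section 4.1 must see the current price and pay for the size of each alteration, so the lower bound does not cover a polluter who moves first or who pays per corrupted period. Finally, outside the regime of Proposition 4 we determine the order of the regret but not its constant.
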